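\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\tb}{\mathbf{t}}
\newcommand{\sbb}{\mathbf{s}}
\newcommand{\nb}{\mathbf{n}}
\newcommand{\nub}{\bm{\nu}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dep}{dep}

\title{Multi-View ICA in Heavy Noise:\\ Effective number of views and minimax identifiability}
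\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive multi-view ICA (AVICA), each of $m$ views mixes its own noisy copy of $k$ shared independent sources. The model is known to be identifiable from the exact law of the data. That result is insensitive to the noise levels and gives no guarantee for $n$ samples. We prove a quantitative version in which the noise scales $\sigma_i\ge1$ of the views may be arbitrarily large and unequal. For non-Gaussian sources with light tails and $n\gtrsim k+\log m$, the minimax error on the sources is of order $1/\mu+k/(n\kappa^2)$, capped at one. Here $\kappa$ measures non-Gaussianity and $\mu=\sum_i\sigma_i^{-2}(1+k\sigma_i^2/n)^{-1}$ is an effective number of views. Once $\mu$ exceeds a constant, the minimax error on the parameters of view $i$ is of order $k\sigma_i^2/n+k/(n\kappa^2)$, with the same cap. The sources can therefore be recovered in a regime where none of the mixing matrices can. The upper bounds extend to any combination of non-Gaussian sources and Gaussian sources with diverse noise.
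\end{abstract}

\section{Introduction}

Group studies in neuroimaging record many subjects exposed to one stimulus and look for the response that they share. A single recording is often dominated by noise, and its quality varies widely from one subject to the next. The hope is that many poor views can replace a few good ones.

Group independent component analysis (ICA) gives this hope a statistical form. In the AVICA model of Richard, Ablin, Hyv\"arinen, Gramfort and Thirion~\cite{avica}, every view has its own mixing matrix and its own noise variances. Their Proposition~1 shows that, for non-Gaussian sources, the law of the data determines these parameters up to one common scaling and permutation. Later work allows Gaussian sources whose noise variances differ, given three views~\cite{shica}. Both results assume that the law is known exactly, so a view with noise variance $10^6$ counts as much as a view with noise variance $1$. Moreover, the proof in~\cite{avica} starts by identifying each view separately. In heavy noise a finite sample does not allow this.

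In this paper we replace identifiability by error bounds that are explicit in the numbers of samples, views and sources, and in the noise scale of every view. We first show that a view with noise scale $\sigma_i$ is worth its precision $\sigma_i^{-2}$ when $n\ge k\sigma_i^2$, and is still worth $n/(k\sigma_i^4)$ for smaller $n$, where its mixing matrix cannot be estimated. We then prove that, for non-Gaussian sources, the resulting rates are optimal up to constants for every profile of noise scales. Lastly, we describe an estimator that attains them. It uses non-Gaussianity and noise diversity together, and it does not need to know the source densities or which sources are Gaussian.

\section{Quantitative identifiability of AVICA}

\textbf{Notation} We write $|v|$ for the Euclidean norm, $\|M\|$ for the operator norm and $\|M\|_F$ for the Frobenius norm. We set $\sym M=(M+M^\top)/2$, $a\wedge b=\min(a,b)$ and $\nabla_hf(x)=f(x+h)-f(x)$. On a block of samples, $\Gamma_{uv}$ is the empirical mean of $uv^\top$. A number $B\ge4$ is fixed throughout. The positive constants $c,C$ depend only on $B$ and may change from line to line.

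\subsection{Model and information}

We observe $n$ independent copies of $\xb=(\xb^1,\dots,\xb^m)$, where
\begin{equation}\label{eq:model}
\xb^i=A^i(\sbb+\nb^i),\qquad \nb^i\sim\mathcal N(0,\Sigma^i),\qquad \Sigma^i=\diag(\Sigma^i_1,\dots,\Sigma^i_k),
\end{equation}
with $k\ge2$ and $m\ge3$. The matrices $A^i\in\R^{k\times k}$ are invertible and otherwise arbitrary, and $W^i=(A^i)^{-1}$. The sources $s_1,\dots,s_k$ and the noises $\nb^1,\dots,\nb^m$ are independent. The sources are centered with unit variance, and their laws are unknown. We call them \emph{light-tailed} if $\E e^{us_j}\le e^{Bu^2}$ for all $j$ and all real $u$. View $i$ has \emph{noise scale} $\sigma_i\ge1$, in the sense that
\begin{equation}\label{eq:scale}
\sigma_i^2/B\le\Sigma^i_j\le B\sigma_i^2\qquad\text{for all }j.
\end{equation}
There is no upper bound on the $\sigma_i$ or on their ratios. The \emph{quality} of view $i$ and the \emph{effective number of views} are
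\[
q_i=\frac1{\sigma_i^2(1+k\sigma_i^2/n)},\qquad \mu=\sum_{i=1}^mq_i .
\]

For $|\alpha|\le1$ we have $|\E e^{\mathrm i\langle\alpha,\sbb\rangle}-1|\le1/2$. Hence $\psi(\alpha)=\log\E e^{\mathrm i\langle\alpha,\sbb\rangle}=\sum_j\psi_j(\alpha_j)$ is well defined, bounded by $1$ and $2$-Lipschitz on the unit ball. We measure non-Gaussianity and noise diversity by
\[
\kappa_j=\sup_{|x|,|h|\le1/20}|\nabla_h^3\psi_j(x)|,\qquad
\Delta_{jl}^2=\min_{b\in\R}\Big[b^2+\sum_{i=1}^mq_i\Big(\log\frac{\Sigma^i_j}{\Sigma^i_l}-b\Big)^2\Big].
\]
We have $\kappa_j=0$ exactly when $\psi_j$ is quadratic near zero, that is, when $s_j$ is Gaussian. We have $\Delta_{jl}=0$ exactly when $\Sigma^i_j=\Sigma^i_l$ in every view. The information available to separate sources $j$ and $l$ is
\[
\cI_{jl}=n(\kappa_j^2+\kappa_l^2)+\Big(n\Delta_{jl}^2\wedge\frac{n^2\Delta_{jl}^4}{m}\Big).
\]

An estimator returns matrices $\hat A^i,\hat\Sigma^i$ and a decoder $\xb\mapsto\hat\sbb(\xb)$, which may be nonlinear. For a scale and permutation matrix $P$, its losses are
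\[
\ell_0(P)=\frac1k\E_{\rm new}|P\hat\sbb(\xb)-\sbb|^2,\qquad
\ell_i(P)=\frac1k\|W^i\hat A^iP^{-1}-I\|_F^2+\frac1{k\sigma_i^4}\|P\hat\Sigma^iP^\top-\Sigma^i\|_F^2,
\]
where $\E_{\rm new}$ averages over a new draw from~\eqref{eq:model}. The conclusion of~\cite[Proposition~1]{avica} reads $\ell_1(P)=\dots=\ell_m(P)=0$.

\subsection{Minimax rates}

Our first theorem is the quantitative form of identifiability (see appendix~\ref{app:upper} for the proof).

\begin{theorem}[Identifiability from $n$ samples]\label{thm:upper}
There are constants $C_0,\mu_0,C$, depending only on $B$, with the following property. Let $n\ge C_0(k+\log m)$ and $\cI>0$. Consider any model \eqref{eq:model}--\eqref{eq:scale} with light-tailed sources and $\min_{j\ne l}\cI_{jl}\ge\cI$. For the estimator of section~\ref{sec:est}, there is a random scale and permutation matrix $P$ such that
\begin{equation}\label{eq:up0}
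\E[1\wedge\ell_0(P)]\le C\Big(\frac1\mu+\frac k\cI\Big).
\end{equation}
If $\mu\ge\mu_0$, or if three of the $\sigma_i$ equal $1$, the same $P$ satisfies
\begin{equation}\label{eq:upi}
\E[1\wedge\ell_i(P)]\le C\Big(\frac{k\sigma_i^2}n+\frac k\cI\Big),\qquad i=1,\dots,m.
\end{equation}
Without the tail assumption, both bounds hold after adding $Cd(1/n+1/\cI)$. Here $d=n\,\E[1\wedge\|\Gamma_{\sbb\sbb}-I\|^2]$, with $\Gamma_{\sbb\sbb}$ computed on $\lfloor n/9\rfloor$ samples.
\end{theorem}

Let $\mathcal M(\kappa,\Delta)$ be the set of models \eqref{eq:model}--\eqref{eq:scale} with light-tailed sources, all $\kappa_j\ge\kappa$, and $\Delta_{jl}\ge\Delta$ for all $j\ne l$. The next theorem shows that each term of the rates is needed. We refer to appendix~\ref{app:lower} for the proof.

\begin{theorem}[Optimality]\label{thm:lower}
Let $n\ge C_0(k+\log m)$ and $0\le\kappa\le20^{-4}$, and let $\sigma_1,\dots,\sigma_m\ge1$ be arbitrary. Assume either that $\Delta=0$, or that $m\ge C_0\log k$, $n\ge k\max_i\sigma_i^2$ and $\Delta^2\le\frac m4\min_iq_i$. Put $\cI=n\kappa^2+(n\Delta^2\wedge n^2\Delta^4/m)$. Every estimator satisfies, for every view $i$,
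\begin{align*}
\sup_{\mathcal M(\kappa,\Delta)}\E\big[1\wedge\inf_P\ell_0(P)\big]&\ge c\Big[1\wedge\Big(\frac1\mu+\frac k\cI\Big)\Big],\\
\sup_{\mathcal M(\kappa,\Delta)}\E\big[1\wedge\inf_P\ell_i(P)\big]&\ge c\Big[1\wedge\Big(\frac{k\sigma_i^2}n+\frac k\cI\Big)\Big].
\end{align*}
The second bound holds for the mixing matrix term of $\ell_i$ alone.
\end{theorem}

\paragraph{Sources without mixing matrices}
The case $\Delta=0$ is the setting of~\cite{avica}, where only non-Gaussianity is assumed. If all scales equal $\sigma$ and $\mu\ge\mu_0$, the minimax errors, capped at one, are of order
\[
\frac{\sigma^2}m+\frac{k\sigma^4}{mn}+\frac k{n\kappa^2}\quad\text{(sources)},\qquad\qquad
\frac{k\sigma^2}n+\frac k{n\kappa^2}\quad\text{(mixing matrices)}.
\]
The term $\sigma^2/m$ is the error of the weighted average of~\cite{avica} when all parameters are known. The two other terms are the price of learning them. Suppose that $k/\kappa^2\ll n\ll k\sigma^2$ and $m\gg k\sigma^4/n$. Then the error on the sources tends to zero, although no mixing matrix can be estimated consistently.

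\paragraph{The qualitative limit}
Any fixed model satisfies~\eqref{eq:scale} with all $\sigma_i=1$ for some $B$, and has $d=o(n)$ by the law of large numbers. Theorem~\ref{thm:upper} then gives consistency unless two Gaussian sources have the same noise variance in every view. This exception is unavoidable~\cite{shica}. The zero-error case of our argument also gives back~\cite[Theorem~1]{shica}, and with it~\cite[Proposition~1]{avica} for $m\ge3$ and finite variances (see appendix~\ref{app:stab}).

\subsection{An estimator that attains the rates}\label{sec:est}

The estimator takes $B$, the scales $\sigma_i$ and $\cI$ as inputs. It splits the sample into nine blocks of size $n_0=\lfloor n/9\rfloor$. If an inverse or a square root below does not exist, the output is arbitrary. The output is also arbitrary if $\mu<\mu_0$ and fewer than three scales equal $1$, since~\eqref{eq:up0} is then trivial.

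\paragraph{Pooling (blocks 1 and 2)}
We reduce the data to three pooled views $\zb_1,\zb_2,\zb_3$. Suppose first that $\mu\ge\mu_0$, where $\mu_0\ge12$. Since $q_i\le1$, we can split the views into groups $\cG_1,\cG_2,\cG_3$, each of total quality at least $\mu/4$. Put $\omega_i=\sigma_i^2q_i$. Let $\hat C_i$ be $\Gamma_{\xb^i\xb^i}$ on block 1, and let $X^i\in\R^{k\times n_0}$ be the data of block 2. Let the rows of $T_g\in\R^{k\times n_0}$ be the $k$ leading eigenvectors of
\[
K_g=\sum_{i\notin\cG_g}\omega_i\,(X^i)^\top\hat C_i^{-1}X^i,
\]
scaled so that $T_gT_g^\top=n_0I$. For any later sample, set
\[
\zb_g=\sum_{i\in\cG_g}V^i\xb^i,\qquad V^i=\frac{\omega_i}{n_0}T_g(X^i)^\top\hat C_i^{-1}.
\]
If $\mu<\mu_0$, let $\zb_1,\zb_2,\zb_3$ be three views with $\sigma_i=1$. Put them in $\cG_1,\cG_2,\cG_3$ respectively, and put the other views in any group. In both cases $\mu\ge1$.

\paragraph{Alignment (block 3)}
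With $\Gamma_{gh}=\Gamma_{\zb_g\zb_h}$ and $K=\sym(\Gamma_{12}\Gamma_{32}^{-1}\Gamma_{31})$, set
\[
\tb_1=K^{-1/2}\zb_1,\qquad\tb_2=K^{-1/2}\Gamma_{13}\Gamma_{23}^{-1}\zb_2,\qquad\tb_3=K^{-1/2}\Gamma_{12}\Gamma_{32}^{-1}\zb_3 .
\]
These are three noisy copies of approximately the same rotation of $\sbb$.

\paragraph{Noise precisions (blocks 4 to 9)}
For $i\in\cG_g$, let $g'<g''$ be the two other groups. On block $h$ compute
\[
G_i^{(h)}=\Gamma_{\xb^i\tb_{g''}}\Gamma_{\tb_{g'}\tb_{g''}}^{-1},\qquad R_i^{(h)}=\Gamma_{\xb^i\xb^i}-G_i^{(h)}\Gamma_{\tb_{g'}\xb^i}.
\]
Set $M_i=\sigma_i^2\sqrt{q_i}\,(G_i^{(4)})^\top(R_i^{(5)})^{-1}G_i^{(6)}$, and define $M_i'$ in the same way from blocks 7, 8 and 9.

\paragraph{Rotation}
Let $\cU$ be the set of $k\times k$ matrices $U$ with unit columns $u_1,\dots,u_k$ and $\|U^\top U-I\|\le1/10$. Let $\Pi_U$ be the orthogonal projector of $\R^{k\times k}$ onto the span of the $u_au_a^\top$. Project the empirical characteristic function of $\tb_1$ on block 4 onto the half-plane $\{\operatorname{Re}z\ge c_B\}$, where $c_B>0$ is a small constant, and let $\hat\psi$ be the logarithm of the result. Define
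\begin{equation}\label{eq:dep}
\dep(U)=\sup|\nabla_\xi\nabla_{\xi'}\nabla_{\xi''}\hat\psi(x)|.
\end{equation}
The supremum runs over subsets $\cA\subset\{1,\dots,k\}$ and over vectors $\xi,\xi',\xi'',x$ of norm at most $1/5$, with $\xi\in\mathrm{span}(u_a:a\in\cA)$ and $\xi'\in\mathrm{span}(u_a:a\notin\cA)$. Third differences are blind to Gaussian noise. With $\varpi=1+\sqrt{m/\cI}$, let
\[
\hat U\in\arg\min_{U\in\cU}\Big[\pen(U)-\sum_{i=1}^m\langle M_i,\Pi_UM_i'\rangle\Big],\qquad
\pen(U)=k\varpi\big(\dep(U)^2+\|U^\top U-I\|^2\big).
\]
The output is
\[
\hat\sbb=\hat U^\top\tb_1,\qquad\hat A^i=G_i^{(4)}\hat U^{-\top},\qquad\hat\Sigma^i=\text{the diagonal part of }(\hat A^i)^{-1}R_i^{(5)}(\hat A^i)^{-\top}.
\]

\section{Related work}

Identifiability of ICA goes back to Comon~\cite{comon}; see~\cite{forre} for a recent account that includes Gaussian noise. \emph{MultiViewICA}~\cite{mvica} and \emph{AVICA}~\cite{avica} extend it to several views. \emph{ShICA}~\cite{shica} gives the necessary and sufficient condition for $m\ge3$. Variants cover individual sources~\cite{pandeva} and causal models~\cite{limvam}. These results are qualitative. For \emph{independent vector analysis}, Cram\'er--Rao bounds are derived in~\cite{iva}. We know of no published minimax rates for model~\eqref{eq:model}.

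For one view, Auddy and Yuan~\cite{auddy} obtain the minimax squared error $k/n$ when the kurtosis is bounded away from zero. Our term $k/(n\kappa^2)$ is the analogue of their rate. Contrasts based on characteristic functions appear in~\cite{eriksson,chen}, and finite differences are the classical route to the Darmois--Skitovich theorem~\cite{klr}.

Separation by variance profiles is analysed by Pham and Cardoso~\cite{pham}. Bi et al.~\cite{bi} give minimax rates for it above a sample size threshold. They treat independent environments with one common mixing matrix and bounded variances. They remove a bias by multiplying statistics from independent splits, as we do with $M_i$ and $M_i'$. Their rates follow the whole configuration of variance profiles, whereas ours use the worst pair. In model~\eqref{eq:model} each view has its own mixing matrix, which may be impossible to estimate, so their results do not apply.

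Our pooling step is a weighted form of \emph{multiset CCA}~\cite{kettenring}. Weights like $\omega_i$, and sums like $\mu$, are known from weighted PCA and stacked SVD~\cite{hong,baharav}. Error terms in $\sigma^4$ are known for singular subspaces~\cite{cai} and for shared subspaces~\cite{yang}. These works recover subspaces rather than sources, and they do not tie the noise covariance to the loadings. That tie rules out a Gaussian prior on the loadings in the lower bound, and we use the Haar measure instead. The alignment step is the standard three-view moment identity; see for instance~\cite{ahk}.

\section*{Conclusion}

We turned the identifiability of AVICA into error bounds that hold for arbitrarily large and unequal noise scales. The noise acts on the sources through the effective number of views $\mu$, and on a mixing matrix through the scale of its own view. For non-Gaussian sources the bounds are minimax optimal.

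Several questions remain. Our estimator needs the noise scales up to a constant factor and a lower bound $\cI$, and its last step is not a polynomial-time procedure. We proved that the diversity term is optimal only under the conditions of Theorem~\ref{thm:lower}. Finally, we do not treat two views or infinite variances, which the qualitative result of~\cite{avica} allows.

\appendix

\section{A deterministic stability bound}\label{app:stab}

Write $\Lambda_i=\sigma_i^2(\Sigma^i)^{-1}$. Its diagonal entries $\Lambda_{ij}$ lie in $[1/B,B]$. Let $H$ be a matrix with $\|H^\top H-I\|\le1/100$, and let $U^*$ be $H$ with its columns $h_j$ normalized. Then $\|U^{*\top}U^*-I\|\le3\|H^\top H-I\|$, so $U^*\in\cU$. Let $r(U)$ be the minimum of $\|UP-U^*\|_F$ over signed permutation matrices $P$.

\begin{lemma}\label{lem:stab}
Let $\kappa,\Delta>0$ be such that every pair $j\ne l$ has $\max(\kappa_j,\kappa_l)\ge\kappa$ or $\Delta_{jl}\ge\Delta$. Suppose that the function $\hat\psi$ in~\eqref{eq:dep} satisfies $|\hat\psi(H\alpha)-\psi(\alpha)-p(\alpha)|\le\gamma$ for $|\alpha|\le1$, for some quadratic form $p$. Then $\dep(U^*)\le8\gamma$. Moreover, for all $U\in\cU$ and all diagonal matrices $D_1,\dots,D_m$,
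\[
r(U)^2\le C\,\frac{k(\dep(U)+\gamma+e)^2}{\kappa^2}+C\,\frac{ke^2+\sum_{i=1}^m\|\sqrt{q_i}H\Lambda_iH^\top-UD_iU^\top\|_F^2}{\Delta^2},
\]
where $e=\|H^\top H-I\|+\|U^\top U-I\|$.
\end{lemma}

\begin{proof}
Third differences annihilate $p$, and $\nabla_\alpha\nabla_{\alpha'}\psi=0$ when $\alpha$ and $\alpha'$ have disjoint supports. This gives $\dep(U^*)\le8\gamma$.

Let $\rho^2$ be the sum of the two fractions in the statement. Put $J=U^{-1}H$, whose singular values lie in $[0.9,1.1]$. Let $Q$ be the orthogonal polar factor of $J^{-1}$, so that $\|J^{-1}-Q\|+\|J-Q^\top\|\le Ce$. Let $\cS=\{j:\kappa_j\ge\kappa\}$ and $\delta=\dep(U)+\gamma+e$. We denote the canonical basis by $(e_j)$.

\emph{Sources in $\cS$.} Fix $j\in\cS$ and a set $\cA$ such that $\tau=\sum_{a\in\cA}Q_{ja}^2$ lies in $(0,1)$. Let $v$ and $v'$ be the normalized projections of $e_j$ on $\mathrm{span}(Qe_a:a\in\cA)$ and on its orthogonal complement. Their $j$-th coordinates are $\sqrt\tau$ and $\sqrt{1-\tau}$. Take real numbers $b,b',h,x$ of modulus at most $1/6$. The steps $bUQ^\top v$, $b'UQ^\top v'$, $hHe_j$ and the base point $xHe_j$ are admissible in~\eqref{eq:dep}. Since $\|H^{-1}UQ^\top-I\|\le Ce$ and $\psi$ is Lipschitz,
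\[
\big|\nabla_{b\sqrt\tau}\nabla_{b'\sqrt{1-\tau}}\nabla_h\psi_j(x)\big|=\big|\nabla_{bv}\nabla_{b'v'}\nabla_{he_j}\psi(xe_j)\big|\le C\delta .
\]
The equality holds because $\nabla_{he_j}$ removes every $\psi_l$ with $l\ne j$.

Now let $|x|,|h|\le1/20$. The operator $\nabla_h$ is a sum of $N$ translates of $\nabla_{h/N}$. Apply this to two factors of $\nabla_h^3$, with $N=\lceil\tau^{-1/2}\rceil$ and $N=\lceil(1-\tau)^{-1/2}\rceil$. All base points have modulus at most $3/20<1/6$. We obtain $\kappa_j\le C\delta/\sqrt{\tau(1-\tau)}$. Hence $\tau(1-\tau)\le C\delta^2/\kappa^2$ for every $\cA$.

Let $a(j)$ maximize $Q_{ja}^2$. If the maximum is at least $1/3$, take $\cA=\{a(j)\}$. Otherwise some $\cA$ has $\tau\in[1/3,2/3]$. In both cases $1-Q_{j,a(j)}^2\le C\delta^2/\kappa^2$. Recall that $Q$ is orthogonal, $e\le\delta$ and $\kappa\le\kappa_j\le8$. It follows that
\begin{equation}\label{eq:ng}
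\sum_{a\ne a(j)}J_{aj}^2+\sum_{l\ne j}J_{a(j),l}^2\le C\delta^2/\kappa^2\qquad(j\in\cS).
\end{equation}

\emph{Sources outside $\cS$.} Put $q_0=1$ and $\Lambda_0=D_0=I$, and note that $\|HH^\top-UU^\top\|_F^2\le ke^2$. Define $\lambda_j=(\sqrt{q_i}\Lambda_{ij})_{i=0}^m$ and $d_a=((D_i)_{aa})_{i=0}^m$. Multiply $\sqrt{q_i}H\Lambda_iH^\top-UD_iU^\top$ by $H^{-1}$ on the left and by $U^{-\top}$ on the right. As $i$ varies, the $(j,a)$ entries form the vector $J_{aj}\lambda_j-(J^{-1})_{ja}d_a$. Therefore
\begin{equation}\label{eq:div}
\sum_{a,j}J_{aj}^2\dist(\lambda_j,\R d_a)^2\le C\Delta^2\rho^2 .
\end{equation}

The projection of $\lambda_j$ on $\R\lambda_l$ is $b\lambda_l$ with $b\in[B^{-2},B^2]$, and the logarithm is Lipschitz on $[B^{-3},\infty)$. Hence $\dist(\lambda_j,\R\lambda_l)\ge c\Delta_{jl}$. The norms $|\lambda_j|$ agree up to a factor $B^2$, and the sine of the angle is a metric on lines. So $\dist(\lambda_j,\R d_a)+\dist(\lambda_l,\R d_a)\ge c\Delta_{jl}$, which also holds if $d_a=0$. Thus, for each $a$, all $j\notin\cS$ except at most one satisfy $\dist(\lambda_j,\R d_a)\ge c\Delta$.

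\emph{Matching.} If $a=a(j)$ for some $j\in\cS$, let $\pi(a)$ be one such $j$. Otherwise let $\pi(a)$ be the exceptional index just found, or any index if there is none. By \eqref{eq:ng} and~\eqref{eq:div},
\[
\sum_a\sum_{j\ne\pi(a)}J_{aj}^2\le C\rho^2 .
\]
Two rows whose inner sums are at most $1/100$ cannot have the same $\pi(a)$, since the singular values of $J$ are at least $0.9$. There are at most $C\rho^2$ other rows, and each has squared norm at most $2$. We may therefore modify $\pi$ on them so that it becomes a permutation, at the cost of enlarging $C$. Since $H=UJ$, we get $\sum_a\dist(h_{\pi(a)},\R u_a)^2\le C\rho^2$. This gives $r(U)^2\le C\rho^2$.
\end{proof}

\paragraph{The zero-error case}
Suppose that $\kappa_j+\kappa_l+\Delta_{jl}>0$ for all $j\ne l$, and that $(A'^i,\Sigma'^i,\sbb')$ is another model~\eqref{eq:model} with the same law. The cross-covariances give $(W^iA'^i)(W^{i'}A'^{i'})^\top=I$ for $i\ne i'$. As $m\ge3$, all the $W^iA'^i$ equal one orthogonal matrix $U$. The covariances then give $\Sigma^i=U\Sigma'^iU^\top$, and dividing characteristic functions shows that $U\sbb'$ has the law of $\sbb$. With $H=I$, $\hat\psi=\psi$ and $D_i=\sqrt{q_i}\sigma_i^2(\Sigma'^i)^{-1}$, the bound of Lemma~\ref{lem:stab} vanishes. So $U$ is a signed permutation.

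\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use Gaussian concentration for Lipschitz functions, Bernstein's inequality, nets of the sphere, Dudley's entropy bound and the Davis--Kahan theorem in their textbook forms~\cite{versh}. We also use three standard facts.
\begin{itemize}
\item[(F1)] A standard Gaussian $p\times p'$ matrix $N$ satisfies $\PP(\|N\|>\sqrt p+\sqrt{p'}+x)\le e^{-x^2/2}$.
\item[(F2)] If $u\in\R^k$ has independent, standardized, light-tailed coordinates, then $\|\Gamma_{uu}-I\|\le C(\delta+\delta^2)$ with probability at least $1-2e^{-x^2}$, where $\delta=(\sqrt k+x)/\sqrt{n_0}$.
\item[(F3)] If $u\sim\mathcal N(0,\Sigma)$ is independent of $v$, then given the samples of $v$, the matrix $\Gamma_{uv}$ has the law of $\Sigma^{1/2}N\Gamma_{vv}^{1/2}/\sqrt{n_0}$, with $N$ standard Gaussian of size $k\times k$.
\end{itemize}
We fix $\mu_0$ large, then $\varepsilon$ small, then $C_0$ large, all in terms of $B$. Constants that multiply $\varepsilon$ do not depend on it. Let $\Omega_s$ be the event that $\|\Gamma_{\sbb\sbb}-I\|\le\varepsilon$ on all nine blocks. Markov's inequality gives $\PP(\Omega_s^c)\le Cd/n$. For light-tailed sources, (F2) gives $\PP(\Omega_s^c)\le Ce^{-cn}$ and $d\le Ck$.

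We condition on the sources and work on $\Omega_s$. An event is called \emph{likely} if it fails with conditional probability at most $Cme^{-cn}$. By the choice of $C_0$, this is at most $C(n^{-1}\wedge m^{-1})$. Note also that $1/m\le1/\mu$.

\subsection{Pooling and alignment}

\begin{lemma}\label{lem:pool}
There is a likely event $\Omega_0\subset\Omega_s$, determined by the sources and blocks 1--3, on which the following holds. For every later or new sample,
\[
\tb_g=L_g(\sbb+\nub_g),\qquad g=1,2,3,
\]
where $\nub_g$ is a linear function of $(\nb^i)_{i\in\cG_g}$ with $\|\mathrm{Cov}(\nub_g)\|\le C/\mu$. The norms $\|L_1^\top L_1-I\|$ and $\|L_g-L_1\|$ are at most $C\varepsilon$. Moreover,
\[
w=\frac kn+\|L_1^\top L_1-I\|^2+\mu\max_g\|L_g-L_1\|^2\quad\text{satisfies}\quad\E[w1_{\Omega_0}]\le C\,\frac{k+d}n .
\]
\end{lemma}

\begin{proof}
We first show that $\zb_g=L_g^0(\sbb+\nub_g)$, with $L_g^0$ invertible and $\nub_g$ as stated. This is immediate if $\mu<\mu_0$, so let $\mu\ge\mu_0$. The weights satisfy
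\begin{equation}\label{eq:weights}
\omega_i\le1,\qquad\omega_i/\sigma_i^2=q_i,\qquad\omega_i^2(\sigma_i^{-2}+k/n)=q_i .
\end{equation}
Let $\yb^i=\sbb+\nb^i$, and let $J_i$ be the inverse of $\Gamma_{\yb^i\yb^i}$ on block 1. By (F1)--(F3), it is likely that $c\sigma_i^{-2}I\preceq J_i\preceq C\sigma_i^{-2}I$ for all $i$. We condition on such a block 1.

\emph{The row space.} Let $S$ and $N^i$ be the source and noise matrices of block 2. The mixing matrices cancel in $K_g$:
\[
K_g=S^\top\Big(\sum\omega_iJ_i\Big)S+2\sym\Big(S^\top\sum\omega_iJ_iN^i\Big)+\sum\omega_i(N^i)^\top J_iN^i,
\]
where the sums run over $i\notin\cG_g$. The range of the first term is the row space of $S$, and its $k$ nonzero eigenvalues are at least $cn\mu$. The columns of $\sum\omega_iJ_iN^i$ are i.i.d.\ Gaussian with covariance at most $C\mu I$, by~\eqref{eq:weights}. So it is likely that the second term has norm at most $Cn\sqrt\mu$.

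For a unit vector $u\in\R^{n_0}$, the quadratic form of the third term is a weighted sum of independent $\chi^2_1$ variables. View $i$ contributes $k$ weights of size at most $C\omega_i$, and the mean does not depend on $u$. Apply Bernstein's inequality on a $1/4$-net of size $9^{n_0}$. It is then likely that the third term differs from a multiple of the identity by at most
\[
C\Big(\big(nk\textstyle\sum\omega_i^2\big)^{1/2}+n\Big)\le Cn\sqrt\mu .
\]
By Davis--Kahan, the principal angles between the row spaces of $T_g$ and $S$ have sines at most $C/\sqrt\mu\le1/2$. The singular values of $\Gamma=T_gS^\top/n_0$ thus lie in $[1/2,2]$.

\emph{The pooled views.} Given $S$, the matrix $T_g$ is independent of the noise in $\cG_g$. For $i\in\cG_g$ we therefore have
\[
V^iA^i=\omega_i\big(\Gamma+N_i(\Sigma^i)^{1/2}/\sqrt{n_0}\big)J_i,
\]
with independent standard Gaussian $k\times k$ matrices $N_i$. Put $L_g^0=\sum_{i\in\cG_g}V^iA^i$. The singular values of its part $\Gamma\sum\omega_iJ_i$ are at least $c\mu$. The remainder has i.i.d.\ Gaussian rows with covariance at most $(C\mu/n)I$, so it is likely to have norm at most $C\sqrt\mu$. Then $\|(L_g^0)^{-1}\|\le C/\mu$.

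The covariance of $\sum_{i\in\cG_g}V^iA^i\nb^i$ has norm at most $C\sum\omega_i^2(\sigma_i^{-2}+\|N_i\|^2/n)$. The function $(\sum\omega_i^2\|N_i\|^2)^{1/2}$ is $1$-Lipschitz, and its mean is at most $C\sqrt{n\mu}$ by~\eqref{eq:weights}. So this covariance is likely to have norm at most $C\mu$. Hence $\|\mathrm{Cov}(\nub_g)\|\le C/\mu$.

\emph{Alignment.} On block 3 put $C_{gh}=\Gamma_{\sbb+\nub_g,\sbb+\nub_h}$ and $\varepsilon'=\max_{g\ne h}\|C_{gh}-\Gamma_{\sbb\sbb}\|$. By (F1) and (F3), $\E\varepsilon'^2\le Ck/(n\mu)$, and $\varepsilon'\le\varepsilon$ is likely. Substituting in the definition of $\tb_g$ gives
\[
(L_1^\top L_1)^{-1}=\sym(C_{12}C_{32}^{-1}C_{31}),\qquad L_2=L_1C_{13}C_{23}^{-1},\qquad L_3=L_1C_{12}C_{32}^{-1}.
\]
So $\|L_1^\top L_1-I\|\le C(\|\Gamma_{\sbb\sbb}-I\|+\varepsilon')$ and $\|L_g-L_1\|\le C\varepsilon'$. The lemma follows.
\end{proof}

\subsection{The precision statistics}

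Let $\cF$ be generated by all the sources and by blocks 1--3. In this subsection and the next, we condition on $\cF$ and work on $\Omega_0$. Put $H=L_1^{-\top}$, so that $\|H^\top H-I\|\le C(\varepsilon\wedge\sqrt w)$.

\begin{lemma}\label{lem:dec}
There is a deterministic $c_*\in[1/2,2]$ such that, on a likely event $\Omega_1$,
\[
M_i=\Theta_i+Z_i+\tilde Z_i+E_i,\qquad\Theta_i=c_*\sqrt{q_i}\,H\Lambda_iH^\top,\qquad\sum_i\|E_i\|^2\le\varrho^2 .
\]
The variables $Z_i,\tilde Z_i,\varrho$ are functions of the noise of blocks 4--6, and $\E\varrho^2\le Cw$. Given also the noise of the views outside $\cG_g$, the following hold:
\begin{itemize}
\item the pairs $(Z_i,\tilde Z_i)$, $i\in\cG_g$, are independent and centered;
\item $\langle Y,Z_i\rangle$ is sub-Gaussian with variance proxy $C\|Y\|_F^2/n$, for every matrix $Y$;
\item $\E\|\tilde Z_i\|_F^2\le Ce^{-ck}/n$.
\end{itemize}
The same holds for $M_i'$, with the same $\Theta_i$ and with blocks 7--9.
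\end{lemma}

\begin{proof}
Fix $i\in\cG_g$ and write $\mathbf a=\sbb+\nub_{g'}$, $\mathbf b=\sbb+\nub_{g''}$ and $\yb=\sbb+\nb^i$. On block $h$,
\[
G_i^{(h)}=A^i(B_h+\Xi_h)L_{g'}^{-1},\qquad B_h=\Gamma_{\sbb\mathbf b}\Gamma_{\mathbf{ab}}^{-1},\qquad\Xi_h=\Gamma_{\nb^i\mathbf b}\Gamma_{\mathbf{ab}}^{-1}.
\]
On block 5, $R_i^{(5)}=A^iR(A^i)^\top$ with $R=\Gamma_{\yb\yb}-\Gamma_{\yb\mathbf b}\Gamma_{\mathbf{ab}}^{-1}\Gamma_{\mathbf a\yb}$. With $F=\sigma_i^2R^{-1}$ this gives
\begin{equation}\label{eq:M}
M_i=\sqrt{q_i}\,L_{g'}^{-\top}(B_4+\Xi_4)^\top F\,(B_6+\Xi_6)L_{g'}^{-1}.
\end{equation}
Let $\varepsilon_i$ be the largest of the norms $\|\Gamma_{\sbb\nub}\|$, $\sigma_i^{-1}\|\Gamma_{\nb^i\nub}\|$ and $\|\Gamma_{\nub_{g'}\nub_{g''}}\|$, over $\nub\in\{\nub_{g'},\nub_{g''}\}$ and blocks 4--6. By (F1) and (F3), $\E\varepsilon_i^2\le Ck/(n\mu)$, and it is likely that all $\varepsilon_i\le\varepsilon$. In that case $\|B_h-I\|\le C\varepsilon_i$.

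\emph{The term without $\Xi$.} The matrix $R^\circ=\Gamma_{\yb\yb}-\Gamma_{\yb\sbb}\Gamma_{\sbb\sbb}^{-1}\Gamma_{\sbb\yb}$ is the residual covariance of a Gaussian regression. Thus $R^\circ=(\Sigma^i)^{1/2}\Phi(\Sigma^i)^{1/2}$, where $\Phi=NN^\top/n_0$ and $N$ is standard Gaussian of size $k\times(n_0-k)$. It is likely that $\|\Gamma_{\yb\sbb}\|\le C\sigma_i$ and that the spectrum of $\Phi$ lies in $[1/2,2]$. Then $\|R-R^\circ\|\le C\sigma_i^2\varepsilon_i$. Consequently $\|F\|\le4B$ and
\[
\|B_4^\top FB_6-\Lambda_i^{1/2}f(\Phi)\Lambda_i^{1/2}\|\le C\varepsilon_i,\qquad f(x)=1/\min(2,\max(1/2,x)).
\]
By orthogonal invariance, $\E f(\Phi)=c_*I$ for some $c_*\in[1/2,2]$ that depends only on $n_0$ and $k$. In Frobenius norm, $N\mapsto(NN^\top)^{1/2}$ is $\sqrt2$-Lipschitz~\cite{araki}, and a scalar Lipschitz function acts in a Lipschitz way on symmetric matrices. So $f(\Phi)$ is a $C/\sqrt n$-Lipschitz function of $N$. By Gaussian concentration, the contribution of $f(\Phi)-c_*I$ to~\eqref{eq:M} has the property required of $Z_i$, and we put it there.

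Replacing $L_{g'}$ by $L_1$ in the contribution of $c_*I$ gives $\Theta_i$. The total error $E_i$ has norm at most $C\sqrt{q_i}(\varepsilon_i+\|L_{g'}-L_1\|)$. Let $\varrho^2$ be the sum of the squares of these bounds. Since $\sum q_i=\mu$, we have $\E\varrho^2\le Cw$.

\emph{The three terms with $\Xi$.} Condition on the noise outside $\cG_g$. By (F3), $\Xi_h=(\Sigma^i)^{1/2}N_hD_h/\sqrt{n_0}$, where $N_h$ is standard Gaussian and $D_h=\Gamma_{\mathbf{bb}}^{1/2}\Gamma_{\mathbf{ab}}^{-1}$. It is likely that $\|B_h\|,\|D_h\|\le C$ for $h=4,6$. This event is fixed by the conditioning, and outside it we set $Z_i=\tilde Z_i=0$. We also replace $F$ by $0$ unless $\|F\|\le4B$. Neither change has any effect on the likely event. The matrices $N_4$, $F$ and $N_6$ are independent, since they come from different blocks.

Given $F$, the two terms linear in $\Xi$ are centered Gaussian, with variance at most $Cq_i\sigma_i^2/n\le C/n$ in every unit direction. We add them to $Z_i$. Given $F$ and $N_4$, the bilinear term is centered Gaussian, with variance at most
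\[
Cq_i\sigma_i^4\|N_4\|^2/n^2\le C\|N_4\|^2/(kn)
\]
in every unit direction. We add it to $Z_i$ if $\|N_4\|\le3\sqrt k$, and call it $\tilde Z_i$ otherwise. By (F1), $\E\|\tilde Z_i\|_F^2\le Ck^2e^{-k/4}/n$. Under the conditioning, $(Z_i,\tilde Z_i)$ depends only on the noise of view $i$, which gives independence.
\end{proof}

\subsection{Uniform control of the fluctuations}

Put $Y_i=M_i-\Theta_i$, $Y_i'=M_i'-\Theta_i$ and $\Pi_U^\perp=\mathrm{Id}-\Pi_U$, and let $b(U)^2=\sum_i\|\Pi_U^\perp\Theta_i\|_F^2$.

\begin{lemma}\label{lem:fluct}
There are random variables $\zeta,\eta$ with $\E\zeta^2\le Ckw$ and $\E\eta^2\le C(mw/n+w^2)$ such that, on $\Omega_1$ and for all $U,U'\in\cU$,
\[
\Big|\sum_i\langle Y_i+Y_i',\Pi_U^\perp\Theta_i\rangle\Big|\le\zeta\,b(U),\qquad
\Big|\sum_i\langle Y_i,(\Pi_U-\Pi_{U'})Y_i'\rangle\Big|\le C\eta\sqrt k\,\|U-U'\|_F .
\]
\end{lemma}

\begin{proof}
Every sum that involves only $Z_i,\tilde Z_i$ and their primed versions is split into the three groups. For each group we condition as in Lemma~\ref{lem:dec}.

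\emph{Linear term.} Let $\lambda^i\in\R^k$ be the diagonal of $\sqrt{q_i}\Lambda_i$. Since $\Theta_i$ is linear in $\lambda^i$, the vector $(\Pi_U^\perp\Theta_i)_i$ belongs to the family
\[
y(U,K)=\big(\Theta_i-U\diag(K\lambda^i)U^\top\big)_{i\le m},\qquad U,K\in\R^{k\times k}.
\]
This is a polynomial map of degree $3$ in $v=2k^2$ variables. We bound the entropy of its normalized nonzero values by the sign argument of~\cite{dudley}.

Suppose that $N$ such values are $\delta$-separated, with $\delta\le2$. A Gaussian linear form gives two of them opposite signs with probability at least $\delta/\pi$. By a union bound, there are $p=v+\lceil(2\pi/\delta)\log N\rceil$ linear forms that give the $N$ values distinct strict sign patterns. Warren's theorem~\cite{warren} states that $p\ge v$ polynomials of degree at most $3$ in $v$ variables have at most $(12ep/v)^v$ strict sign patterns. So $x=(\log N)/v$ satisfies $e^x\le12e(2+2\pi x/\delta)$, which gives $\log N\le Ck^2\log(C/\delta)$. Dudley's bound now yields
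\[
\E\sup_y\langle Z,y\rangle^2/|y|^2\le Ck^2/n .
\]

Each $y_i$ is linear in $\lambda^i$. So every $y$ lies in $\mathcal E\otimes\R^{k\times k}$, for one fixed subspace $\mathcal E\subset\R^m$ of dimension at most $k$. The projection of $\tilde Z$ on this space has expected squared norm at most $Cke^{-ck}/n$. Lastly, $\sum\|E_i\|_F^2\le k\varrho^2$. As $w\ge k/n$, these three bounds and their primed versions give $\zeta$.

\emph{Rank-one forms.} Suprema below run over unit vectors $u,v,u',v'\in\R^k$. Bernstein's inequality on nets of size $C^k$ gives
\[
\E\sup\Big|\sum_i(u^\top Z_iv)(u'^\top Z_i'v')\Big|^2\le C(mk+k^2)/n^2 .
\]
The analogous sums that contain $\tilde Z_i$ or $\tilde Z_i'$ are bounded by the Euclidean norm of a sum of independent centered tensors, such as $\sum_i\tilde Z_i\otimes Z_i'$. Their second moments are at most $Cmk^2e^{-ck}/n^2$.

Next let $\beta^2=\sup\sum_i(u^\top(Z_i+\tilde Z_i)v)^2$, and define $\beta'$ likewise. A net of size $C^{m+k}$ for the $Z$ part, and the bound $\sum\|\tilde Z_i\|_F^2$ for the rest, give $\E\beta^2\le C(m+k)/n$. By Cauchy--Schwarz, the sums that contain $E_i$ or $E_i'$ total at most $\beta\varrho'+\varrho\beta'+\varrho\varrho'$. Primed and unprimed variables are independent given $\cF$, so this quantity has second moment at most $C((m+k)w/n+w^2)$. Let $\eta$ be the sum of all these bounds. Then $\E\eta^2\le C(mw/n+w^2)$, and on $\Omega_1$,
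\begin{equation}\label{eq:eta}
\sup\Big|\sum_i(u^\top Y_iv)(u'^\top Y_i'v')\Big|\le\eta .
\end{equation}

\emph{Projectors.} With $K_U=(\langle u_a,u_{a'}\rangle^2)_{a,a'}$ we have
\[
\langle Y,\Pi_UY'\rangle=\sum_{a,a'}(K_U^{-1})_{aa'}(u_a^\top Yu_a)(u_{a'}^\top Y'u_{a'}).
\]
The row sums of the nonnegative matrix $K_U-I$ are at most $\|U^\top U-I\|^2\le1/100$. So the absolute row and column sums of $K_U^{-1}$ are at most $2$. Write $\|\cdot\|_1$ for the sum of the moduli of the entries. Then
\[
\|K_U^{-1}-K_{U'}^{-1}\|_1\le4\|K_U-K_{U'}\|_1\le4\|U^\top U-U'^\top U'\|_F\|U^\top U+U'^\top U'\|_F\le C\sqrt k\|U-U'\|_F .
\]
By~\eqref{eq:eta}, replacing $K_U^{-1}$ by $K_{U'}^{-1}$ changes $\sum_i\langle Y_i,\Pi_UY_i'\rangle$ by at most $C\eta\sqrt k\|U-U'\|_F$. Replacing the four vectors one at a time changes it by at most $C\eta\sum_a|u_a-u_a'|\le C\eta\sqrt k\|U-U'\|_F$.
\end{proof}

\subsection{End of the proof}

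\paragraph{The characteristic function}
We have $\langle H\alpha,\tb_1\rangle=\langle\alpha,\sbb+\nub_1\rangle$. Since $\|\mathrm{Cov}(\nub_1)\|\le C$, the characteristic function of $\sbb+\nub_1$ has real part at least $c_B$ on the unit ball, for a suitable $c_B$. Condition on blocks 1--3 only. Apply symmetrization and the contraction principle~\cite[Theorem~4.12]{lt} to $\sin$ and to $\cos-1$. The uniform error of the empirical characteristic function on the unit ball then has second moment at most $C\,\E|\sbb+\nub_1|^2/n\le Ck/n$. The logarithm is Lipschitz on $\{\operatorname{Re}z\ge c_B\}$. So the hypothesis of Lemma~\ref{lem:stab} on $\hat\psi$ holds with $p(\alpha)=-\frac12\alpha^\top\mathrm{Cov}(\nub_1)\alpha$ and $\E[\gamma^21_{\Omega_0}]\le Ck/n$.

\paragraph{The rotation}
Put $\kappa^2=\cI/(4n)$ and $\Delta^2=\varpi\kappa^2=(\cI+\sqrt{m\cI})/(4n)$. If $\kappa_j,\kappa_l<\kappa$, then $n\Delta_{jl}^2\wedge n^2\Delta_{jl}^4/m\ge\cI/2$, and so $\Delta_{jl}\ge\Delta$. Thus Lemma~\ref{lem:stab} applies.

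We work on $\Omega=\Omega_0\cap\Omega_1$. The criterion is invariant under signed permutations of the columns, so we may assume that $r:=r(\hat U)=\|\hat U-U^*\|_F$. Write $b=b(\hat U)$. Compare the criterion at $\hat U$ and at $U^*$, and use $\Pi_{U^*}\Theta_i=\Theta_i$. Lemma~\ref{lem:fluct} gives
\[
b^2+\pen(\hat U)\le\pen(U^*)+\zeta b+C\eta\sqrt k\,r,\qquad\text{where }\pen(U^*)\le Ck\varpi(\gamma^2+w).
\]
With $v=w+\gamma^2+\zeta^2/k$, it follows that $b^2+\pen(\hat U)\le C(k\varpi v+\eta\sqrt k\,r)$. Apply Lemma~\ref{lem:stab} with $\hat UD_i\hat U^\top=\Pi_{\hat U}\Theta_i/c_*$, and multiply by $\Delta^2=\varpi\kappa^2$:
\[
\Delta^2r^2\le C\big(b^2+\pen(\hat U)+k\varpi v\big)\le C(k\varpi v+\eta\sqrt k\,r).
\]
Hence $r^2/k\le C(v/\kappa^2+\eta^2/\Delta^4)$, and trivially $r^2/k\le4$. Since $16n^2\Delta^4\ge\cI^2+m\cI$,
\[
\E\Big[1\wedge\frac{\eta^2}{\Delta^4}\,\Big|\,\cF\Big]\le1\wedge C\Big(\frac{nw}\cI+\frac{n^2w^2}{\cI^2}\Big)\le C\,\frac{nw}\cI .
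\]
Taking expectations and using Lemma~\ref{lem:pool}, we conclude that
\begin{equation}\label{eq:r}
\E[1_\Omega\,r^2/k]\le C(k+d)/\cI .
\end{equation}

\paragraph{The losses}
Take $P=\diag(|h_1|,\dots,|h_k|)$, so that $PU^{*\top}L_1=I$. On $\Omega$, the matrices $\Psi_g=P\hat U^\top L_g$ and their inverses are bounded. They satisfy $\|\Psi_1-I\|_F\le Cr$ and $\|\Psi_g-I\|_F\le C(r+\sqrt{kw})$. Since $P\hat\sbb=\Psi_1(\sbb+\nub_1)$,
\[
\ell_0(P)\le C(r^2/k+1/\mu).
\]

In the notation of the proof of Lemma~\ref{lem:dec}, we have $O:=W^i\hat A^iP^{-1}=(B_4+\Xi_4)\Psi_{g'}^{-1}$. The matrix $P\hat\Sigma^iP^\top$ is the diagonal part of $O^{-1}RO^{-\top}$, and $\|R-\Sigma^i\|\le C\sigma_i^2(\varepsilon_i+\|\Phi-I\|)$. If $\|\Xi_4\|\le1/4$, then $O^{-1}$ is bounded, and we obtain
\[
1\wedge\ell_i(P)\le C\big(r^2/k+w+\varepsilon_i^2+\|\Xi_4\|^2+\|\Phi-I\|^2\big).
\]
If $\|\Xi_4\|>1/4$, this inequality is trivial. On $\Omega$, the last three terms have expectation at most $Ck\sigma_i^2/n$. Together with~\eqref{eq:r} and the bounds on $\PP(\Omega^c)$ from the start of this appendix, this proves the theorem. \qed

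\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

It suffices to prove a lower bound for each term separately.

\subsection{The models}

\paragraph{Sources}
Let $s_j=\sqrt{1+\delta\xi_j}\,z_j$, with independent uniform signs $\xi_j$ and standard Gaussians $z_j$. Here $\delta^2=\kappa/(4h^4)\le1/4$ and $h=1/20$. These sources are light-tailed, and their Fisher information is at most $2$ by convexity. We have $\psi_j(x)=-x^2/2+\log\cosh(\delta x^2/2)$. The bounds $y^2/2-y^4/12\le\log\cosh y\le y^2/2$ give
\[
\kappa_j\ge\nabla_h^3\psi_j(0)\ge(80-3\cdot16)\,\delta^2h^4/8=\kappa .
\]

\paragraph{Noise}
Let $\Sigma^i=D_i^{-2}$ with $D_i=\sigma_i^{-1}(I+\delta_i\Upsilon_i)$. The $\Upsilon_i$ are diagonal matrices of independent uniform signs, and $\delta_i^2=\Delta^2/(mq_i)\le1/4$. Then~\eqref{eq:scale} holds.

Suppose that $\Delta>0$. For $j\ne l$, the quantity $\log(\Sigma^i_j/\Sigma^i_l)$ is at least $4\delta_i$ with probability $1/4$, and at most $-4\delta_i$ with probability $1/4$. By Hoeffding's inequality, both cases occur in at least $m/8$ views, for all pairs, with probability at least $1-k^2e^{-m/32}\ge15/16$. Whatever the sign of $b$ in the definition of $\Delta_{jl}$, one of these two sets of views contributes at least $(m/8)\cdot16\Delta^2/m$. So the model belongs to $\mathcal M(\kappa,\Delta)$ with probability at least $15/16$. If $\Delta=0$, it always does.

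\subsection{The effective number of views}

\begin{lemma}\label{lem:haar}
Let $O$ have density proportional to $e^{\langle K,O\rangle}$ with respect to the Haar measure on the orthogonal group. Then $\|\E O\|\le2\|K\|/(k-1)$.
\end{lemma}

\begin{proof}
By invariance we may assume that $K$ is diagonal. Conjugation by diagonal sign matrices preserves the law of $O$, so $\E O$ is diagonal. For $l\ne j$, let $\partial$ be the derivative along rotations of rows $j$ and $l$, so that $\partial O_{ja}=O_{la}$ and $\partial O_{la}=-O_{ja}$. The Haar integral of $\partial(O_{lj}e^{\langle K,O\rangle})$ vanishes. This reads
\[
\E O_{jj}=K_{jj}\,\E O_{lj}^2-K_{ll}\,\E[O_{lj}O_{jl}].
\]
Sum over $l\ne j$, and use that the rows and columns of $O$ are unit vectors.
\end{proof}

Fix signs $\Upsilon_i$ for which the model is in the class. Let $A^i=O_iD_i$, with independent Haar matrices $O_i$. Draw $n$ training samples and $n$ test samples, with source matrix $S=(S_0,S_1)$. The data are $X^i=O_iD_iS+N^i$, where $N^i$ is standard Gaussian. Let $\mathcal D=(X^1,\dots,X^m,S_0)$. We bound the conditional differential entropy $\mathsf h(S_1\mid\mathcal D)$ from both sides. The lower bound follows the method of Efroimovich~\cite{efro}.

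\paragraph{Fisher information}
The gradient in $S_1$ of the log posterior density is the score of the prior plus $\sum_ig_i$. Here $g_i$ consists of the test columns of
\[
D_i\,\E[O_i^\top N^i\mid X^i,S]=D_i(\bar O_i^\top X^i-D_iS),\qquad\bar O_i=\E[O_i\mid X^i,S].
\]
Given $S$, the $g_i$ are independent and centered. Jensen's inequality gives $\E\|g_i\|_F^2\le Cnk/\sigma_i^2$. This is at most $Cnkq_i$ when $n\ge k\sigma_i^2$.

Now let $n<k\sigma_i^2$. Given $(X^i,S)$, the matrix $O_i$ has the law of Lemma~\ref{lem:haar} with
\[
K=X^iS^\top D_i=O_iD_iSS^\top D_i+N^iS^\top D_i .
\]
By (F1)--(F3), the $L^4$ norm of $\|K\|$ is at most $C(n/\sigma_i^2+\sqrt{nk}/\sigma_i)\le C\sqrt{nk}/\sigma_i$. The $L^4$ norm of $\|X^i\|_F$ is at most $C\sqrt{nk}$. Lemma~\ref{lem:haar} and Cauchy--Schwarz give
\[
\E\|g_i\|_F^2\le\frac C{\sigma_i^2}\Big(\frac n{k\sigma_i^2}\,nk+\frac{nk}{\sigma_i^2}\Big)\le Cnk\,\frac n{k\sigma_i^4}\le Cnkq_i .
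\]
So the posterior has mean Fisher information at most $Cnk(1+\mu)$. Stam's inequality~\cite{stam}, in its multivariate form, states that a density on $\R^N$ with Fisher information $\mathcal J$ has entropy at least $\frac N2\log(2\pi eN/\mathcal J)$. With Jensen's inequality, it gives
\begin{equation}\label{eq:hlow}
\mathsf h(S_1\mid\mathcal D)\ge\frac{nk}2\log\frac{2\pi e}{C(1+\mu)} .
\end{equation}

\paragraph{A good decoder forces a small entropy}
Apply the decoder to the test samples. This gives a $k\times n$ matrix $\hat S$ that is a function of $\mathcal D$. Let $n\epsilon_j$ be the mean squared distance from row $j$ of $S_1$ to the nearest of the $k$ lines spanned by the rows of $\hat S$. For a zero row we use any fixed line. Then $\frac1k\sum_j\epsilon_j\le\epsilon:=\E\inf_P\ell_0(P)$. Note that $\inf_P\ell_0(P)\le1$ whenever it is finite. On the event where it is infinite we may replace the decoder by zero, so we can take $\epsilon=\E[1\wedge\inf_P\ell_0(P)]$. Indeed, the squared distance from a row to any line is at most the squared norm of that row, so the bound on $\sum_j\epsilon_j$ holds with this $\epsilon$ for the original decoder.

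Conditioning on the index of the nearest line lowers the entropy of row $j$ by at most $\log k$. We then apply the Gaussian maximum entropy bound along that line and orthogonally to it. The conditional entropy of row $j$ given $\mathcal D$ is thus at most
\[
\log k+\tfrac12\log(2\pi en)+\tfrac{n-1}2\log(4\pi e\,\epsilon_j).
\]
Sum over $j$, use the concavity of the logarithm, and compare with~\eqref{eq:hlow}:
\[
2\epsilon\ge\frac1{C(1+\mu)}\big(C(1+\mu)nk^2\big)^{-1/(n-1)}\ge\frac c{1+\mu}.
\]
The last step uses $\mu\le m\le e^n$ and $k\le n$. This proves the term $1\wedge1/\mu$.

\subsection{A packing of rotations}

Let $p=k(k-1)/2$. A Gaussian skew-symmetric matrix has operator norm at most $C\sqrt k$ and Frobenius norm at least $ck$ with probability at least $1/2$. So in the Frobenius ball of radius $c\sqrt k$ of the skew-symmetric matrices, at least half of the volume has operator norm at most $1$. A maximal $(c\sqrt k/8)$-separated subset of this part has at least $8^p/2\ge4^p$ elements. For $\theta\le1/10$, its image under $X\mapsto e^{\theta X}$ is a set $\mathcal Q$ of rotations with
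\[
|\mathcal Q|\ge4^p,\qquad\|Q-I\|\le1/10,\qquad ck\theta^2\le\|Q-Q'\|_F^2\le Ck\theta^2\quad(Q\ne Q').
\]

Let $e(M,Q)=\inf_P\|MP-Q\|_F$, where $P$ runs over scale and permutation matrices. Matching the columns of $Q$ and $Q'$ to those of $M$ shows that, for some permutation $\pi$,
\[
e(M,Q)+e(M,Q')\ge\Big(\sum_j\sin^2\angle(Qe_j,Q'e_{\pi(j)})\Big)^{1/2}\ge\tfrac12\|Q-Q'\|_F .
\]
The second inequality holds term by term, because $\|Q-Q'\|\le1/5$. Hence $e(M,Q)^2\le c_1k\theta^2$, for a small constant $c_1$, determines $Q\in\mathcal Q$ from $M$.

Consider an experiment indexed by $\mathcal Q$ whose Kullback--Leibler divergences are at most $C\mathcal J\|Q-Q'\|_F^2$. Take $Q$ uniform in $\mathcal Q$ and $\theta^2=c(1\wedge k/\mathcal J)$. The divergences are then at most $\frac18\log|\mathcal Q|$. Fano's inequality shows that every statistic $M$ satisfies
\begin{equation}\label{eq:fano}
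\PP\big(e(M,Q)^2>c_1k\theta^2\big)\ge3/8 .
\end{equation}
If $A^i=QD_i$, then $\|W^i\hat A^iP^{-1}-I\|_F\ge c\,e(\hat A^i,Q)$ for every $P$, because $D_i$ has bounded condition number.

\paragraph{The term $k\sigma_i^2/n$}
Fix admissible signs. Let $A^i=QD_i$, and keep the other mixing matrices fixed. Then $\xb^i=QD_i\sbb+\mathcal N(0,I)$. Even if the sources are revealed, the divergence is $\frac n2\|(Q-Q')D_i\|_F^2$. So~\eqref{eq:fano} applies with $\mathcal J=n/\sigma_i^2$ and $M=\hat A^i$.

\subsection{The common rotation}

We need one inequality. Let $\Psi$ be smooth and convex on $[-1,1]$, let $\xi_1,\dots,\xi_k$ be independent uniform signs, and let $Q$ be orthogonal. Put $v_j=\sum_lQ_{lj}^2\xi_l$. Convexity gives
\[
\E[\Psi(\xi_j)-\Psi(v_j)]\le\E[\Psi'(\xi_j)(\xi_j-v_j)]=(1-Q_{jj}^2)\,\frac{\Psi'(1)-\Psi'(-1)}2 .
\]
Since $\sum_j(1-Q_{jj}^2)\le\|Q-I\|_F^2$, we get
\begin{equation}\label{eq:convex}
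\sum_j\E[\Psi(\xi_j)-\Psi(v_j)]\le\|Q-I\|_F^2\,\big(\sup|\Psi'|\wedge\sup\Psi''\big).
\end{equation}

Now let $A^i=QD_i$ for all $i$, with random signs $\Upsilon_i$. Draw $2n$ samples as before, and reveal $T=QS$. The data are
\[
X^i=\sigma_i^{-1}(I+\delta_iQ\Upsilon_iQ^\top)T+N^i,
\]
with $N^i$ standard Gaussian. We bound the divergence between the laws of $(T,X^1,\dots,X^m)$ under $Q$ and $Q'$, with the signs integrated out. In each of the two computations below, orthogonal invariance reduces the pair $(Q,Q')$ to $(I,Q^\top Q')$, so we compare $I$ with a general $Q$.

\paragraph{The law of $T$}
The log density of a source is $-x^2/2+g(x^2)$, where $g(u)=\log\sum_\pm c_\pm e^{b_\pm u}$ and $|b_\pm|\le\delta$. Thus $0\le g''\le\delta^2$. The quadratic parts cancel, and the divergence between the laws of $\sbb$ and $Q\sbb$ is the left side of~\eqref{eq:convex} with $\Psi(v)=\E g((1+\delta v)z^2)$, $z\sim\mathcal N(0,1)$. Since $0\le\Psi''\le3\delta^4$, the matrix $T$ contributes at most $Cn\kappa^2\|Q-Q'\|_F^2$.

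\paragraph{The views given $T$}
Given $T$, the views are independent. Put $\tau=\delta_i\|T\|/\sigma_i$ and $Y=\tau Q\Upsilon_iQ^\top+N$, with $N$ standard Gaussian of size $k\times k$. Then $X^i$ has the law of
\[
T/\sigma_i+YT/\|T\|+N'(I-T^\top T/\|T\|^2)^{1/2},
\]
where $N'$ is an independent standard Gaussian matrix. By data processing it suffices to treat $Y$. Its density with respect to the standard Gaussian law is $\prod_je^{-\tau^2/2}\cosh(\tau(Q^\top YQ)_{jj})$. The divergence is therefore the left side of~\eqref{eq:convex} with $\Psi(v)=\E\log\cosh(\tau^2v+\tau z)$. Here $|\Psi'|\le\tau^2$ and $0\le\Psi''\le\tau^4$.

If $\Delta=0$, then $\tau=0$. Otherwise $q_i\ge1/(2\sigma_i^2)$, so $\tau^2\le2\Delta^2\|T\|^2/m$. Also $\E\|T\|^4\le Cn^2$. The $m$ views thus contribute at most $C(n\Delta^2\wedge n^2\Delta^4/m)\|Q-Q'\|_F^2$. We conclude that~\eqref{eq:fano} holds with $\mathcal J=\cI$.

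\paragraph{The term $k/\cI$}
The model lies outside the class with probability at most $1/16$. Taking $M=\hat A^i$ in~\eqref{eq:fano} therefore proves the bound for $\ell_i$.

For $\ell_0$, let $T_1=QS_1$ be the test part of $T$, let $T_1^+$ be its pseudo-inverse, and take $M^\top=\hat ST_1^+$. Then
\[
PM^\top-Q^\top=(P\hat S-S_1)T_1^+ .
\]
By (F2), $\|T_1^+\|^2\le2/n$ with probability at least $15/16$. Condition on the parameters and on the training data, and suppose that $\inf_P\ell_0(P)<c_1\theta^2/32$. By Markov's inequality, $\inf_P\|P\hat S-S_1\|_F^2\le c_1nk\theta^2/2$ with conditional probability at least $15/16$. When both events hold, $e(M,Q)^2\le c_1k\theta^2$. By~\eqref{eq:fano}, with probability at least $3/8-3/16$, the model is in the class and $\inf_P\ell_0(P)\ge c_1\theta^2/32$. As $\theta^2=c(1\wedge k/\cI)$, the proof is complete. \qed

\end{document}
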